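\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ev}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Estimating the Schatten $p$-norm of a Positive Semidefinite Matrix from its Entries: Integer versus Non-integer $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every fixed $1<p<\infty$, we determine up to logarithmic factors how many entries of an $n\times n$ positive semidefinite matrix a randomized, adaptive algorithm must read to estimate its Schatten $p$-norm with constant probability. If $p$ is an integer, the answer for relative error $\eps\le 1/2$ is $\min\{n^2,n^{2-2/p}\eps^{-4/p}\}$. For fixed $\eps$, a Monte Carlo estimator then needs only $O(n^{2-2/p})$ operations, asymptotically less than one dense matrix-vector product. If $p$ is not an integer, even an estimate within a factor $\alpha$ requires $n^2/(\alpha\log n)^{O(1)}$ entries. We also prove a dichotomy for general spectral sums of matrices with spectrum in $[1,2]$. Polynomials are the only continuous functions $f$ for which $\tr f(A)/n$ can be estimated to every fixed accuracy from $O(n^{2-\gamma})$ entries, with $\gamma>0$ independent of the accuracy.
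\end{abstract}

\section{Introduction}
Let $A\in\R^{n\times n}$ be symmetric positive semidefinite (SPSD). For $p\ge1$, its Schatten $p$-norm is
\[
\|A\|_p=(\tr A^p)^{1/p}.
\]
When $A$ is a posterior covariance matrix, this norm measures the uncertainty left after an experiment, and it serves as the P-optimal design criterion.

With this application in mind, Dudley, Saibaba and Alexanderian~\cite{DSA} analyzed two Monte Carlo estimators of $\|A\|_p$. One applies to integer $p$. The other uses Chebyshev approximation and also covers non-integer $p$. Both are built from matrix-vector products, and for a dense matrix each product touches all $n^2$ entries. Yet single entries are often cheap. This is so for kernel matrices, and for the posterior covariance of a Gaussian process observed at a few sensors.

In this article we ask how much of such a matrix has to be examined at all, and whether non-integer $p$ is intrinsically harder. An algorithm may read exact entries one at a time, choosing each position at random and in light of the values seen so far. Its cost is the largest number of entries it reads.

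\begin{definition}
A random number $X$ is an $(\eps,\delta)$ estimator for $\|A\|_p$ if
\[
\mP\big(|X-\|A\|_p|\le\eps\|A\|_p\big)\ge1-\delta .
\]
We write $Q_p(n,\eps)$ for the least cost of an algorithm that returns an $(\eps,1/3)$ estimator for every $n\times n$ SPSD matrix.
\end{definition}

Without semidefiniteness the cost is of order $n^2$, since a single nonzero pair of entries can be hidden anywhere. With it, the diagonal alone gives $\|A\|_1$. The question is what happens for $p>1$.

\textbf{Related work}.
Hutchinson's estimator~\cite{Hut}, its variance-reduced form~\cite{MMMW}, and the methods for spectral sums in~\cite{HMAS,UCS,MNSUW} all use the whole matrix. Lower bounds on the number of matrix-vector products, such as~\cite{DEM}, do not address our question, because $n$ entries can already involve every column.

Musco and Woodruff~\cite{MW} showed that low-rank approximations of SPSD matrices can be computed from few entries. Bakshi, Chepurko and Woodruff~\cite{BCW} sharpened this, and sampling guided by the diagonal, as in their work, handles the Frobenius norm. We do not regard the upper bound for $p=2$ as new. The closest earlier work on our question is by Khetan and Oh~\cite{KO}. They estimate integer Schatten norms from randomly observed entries, with guarantees that depend on rank and incoherence. For matrices with bounded entries, there are property testers for Schatten norms~\cite{BLWZ} and eigenvalue estimates with additive error $\eps n$~\cite{BDDMR}. These results do not give relative error for every SPSD matrix.

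A gap between even and other values of $p$ is known in streaming and sketching, where the whole matrix is seen and memory is the resource~\cite{LNW,Yang}. The near-optimal lower bounds of Yang~\cite{Yang} concern linear measurements fixed in advance. They do not cover adaptively chosen entries.

Several of our tools have precedents. Our estimator is a cyclic product of independent sketches, as in Braverman et al.~\cite{BCKLWY} (see also~\cite{KV}), with coordinate sampling as the sketch. We use column-norm sampling~\cite{FKV} and sparsified matrix-vector products~\cite{LW}. Moment matching with Gaussian smoothing is used in~\cite{Yang}. Liu~\cite{Liu} combines a path of spectra with fixed power sums and martingale estimates to analyze adaptive quantum measurements. Bounding high derivatives of a decision tree along an interpolation follows the strategy of~\cite{Tal,BS}.

\textbf{Our approach and contributions}.
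For integer $p$, the trace of $A^p$ is a sum over closed walks of length $p$, which can be sampled. In the other direction, we construct random matrices on which an algorithm that reads few entries is sensitive only to low-order moments of the spectrum. These moments do not determine a non-integer power sum, even roughly. Throughout, $p$ is fixed, $n\ge3$, and $c_p,C_p$ are positive constants that depend only on $p$.
\begin{enumerate}
\item For integer $p\ge2$ and fixed $\eps,\delta$, we give an $(\eps,\delta)$ estimator that uses $O(n^{2-2/p})$ entries and arithmetic operations in expectation (Theorem~\ref{thm:fast}). It needs no assumption on rank, coherence or conditioning.
\item For integer $p\ge2$ and $0<\eps\le1/2$, we prove (Theorems~\ref{thm:upper} and~\ref{thm:lower})
\[
c_p\ \le\ \frac{Q_p(n,\eps)}{\min\{n^2,\ n^{2-2/p}\eps^{-4/p}\}}\ \le\ C_p(\log n)^{C_p}.
\]
\item For non-integer $p>1$, estimating $\|A\|_p$ within a factor $\alpha$ requires $c_pn^2/(\alpha\log n)^{C_p}$ entries (Theorem~\ref{thm:nonint}). Thus $O(n)$ entries give $\|A\|_1$ and $\|A\|_2$ to one percent, while $n^{2-o(1)}$ are needed to find $\|A\|_{3/2}$ within a factor of a thousand.
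\item We prove the dichotomy for continuous spectral sums stated in the abstract (Theorem~\ref{thm:sums}). It covers the log-determinant, the trace of the inverse and the entropy.
\end{enumerate}

\section{Background}
We collect the standard results used below. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm.

\subsection{Matrix inequalities}
We use H\"older's inequality for Schatten norms and the operator monotonicity of the square root~\cite{Bha}. An SPSD matrix satisfies $A_{ij}^2\le A_{ii}A_{jj}$ and
\begin{equation}\label{eq:means}
\tr A^a\le n^{1-a/p}\|A\|_p^a,\qquad 1\le a\le p.
\end{equation}
If $C$ is SPSD and $r\ge1$, the entrywise product obeys~\cite{AHJ}
\begin{equation}\label{eq:schur}
\|C\circ X\|_r\le\big(\max_iC_{ii}\big)\|X\|_r .
\end{equation}

\subsection{Random matrices}\label{sec:prob}
The matrix Chernoff bound~\cite{Tro12} applies to independent SPSD matrices $X_j$ with $\|X_j\|\le r$ and $\sum_j\Ev X_j=I$. It gives $\frac12I\preceq\sum_jX_j\preceq2I$ except with probability $2ne^{-1/(8r)}$.

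Let each $\xi_\tau$ be standard normal given the past. Let the scalars $c_\tau$ and the symmetric $n\times n$ matrices $H_\tau$ be determined by the past. The exponential supermartingale and its matrix version~\cite{Tro11} give
\begin{align}
\mP\Big(\big|\textstyle\sum_\tau c_\tau\xi_\tau\big|\ge x,\ \sum_\tau c_\tau^2\le v\Big)&\le2e^{-x^2/(2v)},\label{eq:mart}\\
\mP\Big(\big\|\textstyle\sum_\tau H_\tau\xi_\tau\big\|\ge x,\ \big\|\sum_\tau H_\tau^2\big\|\le v\Big)&\le2ne^{-x^2/(2v)}.\label{eq:mmart}
\end{align}
The unit sphere of $\R^h$ has a $1/4$-net with at most $9^h$ points. The norm of an $h\times h$ matrix $X$ is at most twice the maximum of $|u^TXv|$ over this net~\cite{Ver}.

A position is an unordered pair $e=\{i,j\}$, possibly with $i=j$. The matrices $E_{\{i,i\}}=e_ie_i^T$ and $E_{\{i,j\}}=(e_ie_j^T+e_je_i^T)/\sqrt2$, $i\ne j$, are an orthonormal basis of the symmetric matrices. We call $W=\sum_e\xi_eE_e$, with independent standard normal $\xi_e$, a symmetric Gaussian matrix. It satisfies $\|W\|\le2\sqrt n$ with probability tending to one. For $R\le n$, the singular values of an $n\times R$ standard Gaussian matrix are within $\sqrt R+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$. Both facts are in~\cite{DS}.

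\subsection{Chebyshev polynomials}
Let $\mathcal T_j(x)=\cos(j\arccos(2x-1))$ be the Chebyshev polynomial of degree $j$ for $[0,1]$. Repeated use of Markov's inequality for derivatives gives
\begin{equation}\label{eq:markov}
\max_{x\in[0,1]}|\mathcal T_j^{(r)}(x)|\le(2j^2)^r .
\end{equation}

\section{Monte Carlo Estimators for Integer $p$ and their Analyses}
In this section $p\ge2$ is an integer and $S=\tr A^p$. Our algorithms first read the diagonal. A zero diagonal entry means a zero row and column, which we discard.

\subsection{Building an estimator from sampled blocks}
\begin{definition}
Given $\pi_1,\dots,\pi_n\in(0,1]$, let $D_1,\dots,D_p$ be diagonal matrices with mutually independent entries. The $i$th entry of each is $1/\pi_i$ with probability $\pi_i$, and zero otherwise. Set
\[
C=D_1^{1/2}AD_2A\cdots D_pAD_1^{1/2},\qquad Z=\tr C .
\]
For independent standard Gaussian vectors $z_1,\dots,z_M$, set
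\[
Z_M=\frac1M\sum_{j=1}^Mz_j^TCz_j,\qquad X_M=\max\{Z_M,0\}^{1/p}.
\]
\end{definition}

Let $I_j$ be the support of $D_j$, with $I_{p+1}=I_1$. Only the blocks $A(I_j,I_{j+1})$ enter $C$. Their expected total size is $p(\sum_i\pi_i)^2$, and a product with $C$ takes one pass through them. We write $w_i=1/\pi_i-1$ for the variance of the $i$th entry of $D_j$.

\subsection{Expectation and variance}
The \emph{gaps} of a nonempty set $J\subseteq\{1,\dots,p\}$ are the cyclic distances between its consecutive elements. They sum to $p$.

\begin{proposition}[Variance]\label{prop:var}
Suppose that $w_i(A^a)_{ii}\le b_a$ for all $i$ and all $a=1,\dots,p$. Then $\Ev Z=S$ and
\[
\Var Z\le S\sum_{J\ne\emptyset}\ \prod_{\text{gaps $a$ of $J$}}b_a .
\]
\end{proposition}
\begin{proof}
Substitute $D_j=I+(D_j-I)$ in $Z=\tr(D_1A\cdots D_pA)$. This gives $Z=S+\sum_{J\neq\emptyset}Z_J$, where $Z_J$ has the factor $D_j-I$ exactly for $j\in J$. These terms have mean zero and are uncorrelated. If $J$ has gaps $a_1,\dots,a_r$, then, with $i_{r+1}=i_1$,
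\[
\Ev Z_J^2=\sum_{i_1,\dots,i_r}\prod_{s=1}^rw_{i_s}\big((A^{a_s})_{i_si_{s+1}}\big)^2=\tr(B_{a_1}\cdots B_{a_r}).
\]
Here $B_a=\big(\diag(w)^{1/2}A^a\diag(w)^{1/2}\big)\circ A^a$. By~\eqref{eq:schur}, $\|B_a\|_{p/a}\le b_a\|A\|_p^a$. H\"older's inequality now gives $\Ev Z_J^2\le S\prod_sb_{a_s}$.
\end{proof}

\begin{proposition}[Diagonal sampling]\label{prop:mse}
Let $\pi_i=\min\{1,NA_{ii}/\tr A\}$ and $\gamma=n^{1-1/p}/N$. Then
\[
\Ev(Z_M-S)^2\le S^2\Big((1+\gamma)^p-1+\frac4M(1+\gamma)^p\Big).
\]
\end{proposition}
\begin{proof}
By~\eqref{eq:means}, $w_iA_{ii}\le\tr A/N\le\gamma\|A\|_p$. Since $(A^a)_{ii}\le\|A\|_p^{a-1}A_{ii}$, Proposition~\ref{prop:var} applies with $b_a=\gamma\|A\|_p^a$. It gives $\Var Z\le S^2((1+\gamma)^p-1)$.

Given $C$, the variable $Z_M$ has mean $Z$ and variance at most $2\|C\|_F^2/M$. With $Y=AD_2A\cdots D_pA$,
\[
\Ev\|C\|_F^2=\Ev\|Y\|_F^2+\sum_iw_i\Ev Y_{ii}^2 .
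\]
The last sum is $\Ev\Var(Z\mid Y)\le\Var Z$. It remains to show that $\Ev\|Y\|_F^2\le S^2(1+\gamma)^{p-1}$.

Let $u_i=A^{1/2}e_i/\sqrt{A_{ii}}$. These are unit vectors, and $A=\sum_iA_{ii}u_iu_i^T$. For $G=A^{1/2}D_1A^{1/2}$ define
\[
\Phi(X)=\Ev[GXG]=AXA+\Psi(X),\qquad\Psi(X)=\sum_iw_iA_{ii}^2\,(u_i^TXu_i)\,u_iu_i^T .
\]
Then $\Ev\|Y\|_F^2=\tr(A\,\Phi^{p-1}(A))$. For SPSD $X$ and $s\ge1$, the inequalities of Jensen and H\"older give
\[
\sum_iA_{ii}(u_i^TXu_i)^s\le\tr(AX^s)\le\|A\|_p\|X\|_{sp/(p-1)}^s .
\]
Let $1\le a\le p-1$. Use this bound with $s=(p-1)/a$ for $X$, and with the conjugate exponent (possibly infinite) for another SPSD matrix $X'$. We obtain
\[
\tr(X'\Psi(X))\le\gamma\|A\|_p\sum_iA_{ii}(u_i^TXu_i)(u_i^TX'u_i)\le\gamma\|A\|_p^2\,\|X\|_{p/a}\,\|X'\|_{p/(p-1-a)} .
\]
By duality, and by H\"older's inequality for $AXA$,
\[
\|\Phi(X)\|_{p/(a+1)}\le(1+\gamma)\|A\|_p^2\|X\|_{p/a}.
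\]
Iterating gives $\|\Phi^{p-1}(A)\|_1\le(1+\gamma)^{p-1}\|A\|_p^{2p-1}$, and the claim follows.
\end{proof}

\begin{theorem}[$(\eps,\delta)$ estimator]\label{thm:fast}
Let $p\ge2$ be an integer and $\eps,\delta\in(0,1)$. Use diagonal sampling with
\[
N=\frac{4p\,n^{1-1/p}}{\eps^2\delta},\qquad M=\Big\lceil\frac{12}{\eps^2\delta}\Big\rceil .
\]
Then $X_M$ is an $(\eps,\delta)$ estimator for $\|A\|_p$, for every SPSD $A$. In expectation it reads at most $n+pN^2$ entries and takes $O(pMN^2)$ operations.
\end{theorem}
\begin{proof}
Here $(1+\gamma)^p\le1+\eps^2\delta/2$, so Proposition~\ref{prop:mse} gives $\Ev(Z_M-S)^2\le\eps^2\delta S^2$. By Chebyshev's inequality, $|Z_M-S|\le\eps S$ with probability at least $1-\delta$. As observed in~\cite{DSA}, taking the $p$th root does not increase the relative error. The cost follows from $\sum_i\pi_i\le N$ and $n\le N^2$.
\end{proof}

\subsection{Number of entries for high accuracy}
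Theorem~\ref{thm:fast} reads a number of entries proportional to $\eps^{-4}$. To reach $\eps^{-4/p}$, we must also favor the indices where $(A^p)_{ii}$ is large. The next result finds them without a full matrix-vector product. In this subsection, $\lesssim$ hides a factor $C_p(\log n)^{C_p}$.

\begin{proposition}[Sampling scores]\label{prop:scores}
Let $p\ge3$, $1\le K\le n$ and $N=n^{1-1/p}K^{1/p}$. Suppose that $\tr A^p\le3^pK$. By reading $\lesssim N^2$ entries, one can compute $s_1,\dots,s_n\ge0$ such that, with probability at least $0.9$,
\[
\sum_is_i\lesssim N\qquad\text{and}\qquad(A^p)_{ii}\lesssim s_i+A_{ii}\quad\text{for all }i .
\]
\end{proposition}
\begin{proof}
We have $\sqrt n\le N\le n$, and~\eqref{eq:means} gives
\begin{equation}\label{eq:budget}
\tr A\lesssim N,\qquad\tr A^a\lesssim N^2/n\quad(2\le a\le p).
\end{equation}

\paragraph{Sampling columns by their unknown norms.}
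Mark each ordered pair $(i,j)$ independently with probability $\min\{1,A_{ij}^2\}$. To do so, read $A_{ij}$ with the larger probability $\min\{1,A_{ii}A_{jj}\}$, and then mark it with the ratio of the two probabilities. Read in full every column $a_j$ that contains a mark. This happens with a probability $\kappa_j$ that can be computed from $a_j$, and
\[
1-e^{-|a_j|^2}\le\kappa_j\le|a_j|^2 .
\]
The expected cost is at most $n+(\tr A)^2+n\tr A^2\lesssim N^2$.

Let $L=\log(100n)$. Form $B$ by summing over the columns read in full, taking $a_ja_j^T/\kappa_j$ if $|a_j|^2\le L$, and $a_ja_j^T$ otherwise. Then $\Ev\tr B\le\tr A^2$. With probability at least $0.99$, all columns with $|a_j|^2>L$ are read. In that case $B$ agrees with a matrix $B'$ of mean $A^2$, which consists of a deterministic SPSD part and independent SPSD terms. Each random term has norm at most $1+L$, because $x/(1-e^{-x})\le1+x$.

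Put $\ell=8L(1+L)$. Apply the matrix Chernoff bound to $(A^2+\ell I)^{-1/2}(B'+\ell I)(A^2+\ell I)^{-1/2}$, splitting the deterministic part into small pieces. Together with Markov's inequality, it shows that with probability at least $0.96$,
\[
A^2\preceq2B+2\ell I,\qquad B\preceq2A^2+\ell I,\qquad\tr B\lesssim N^2/n .
\]
Fix such a $B$. Write $p=2b+r$ with $r\in\{1,2\}$, so that $b\ge1$. Let $Y$ be the positive part of $B^{r/2}-I$. By operator monotonicity,
\begin{equation}\label{eq:Y}
A^r\preceq4\ell(Y+I),\qquad Y\preceq2A^r+\ell I,\qquad\tr Y\le\tr B .
\end{equation}

\paragraph{Sparse power iteration.}
The matrix $Y$ is known, so we can draw $y_0\sim\mathcal N(0,Y)$. Given $y_c$, keep its $j$th coordinate independently with probability $\min\{1,y_{c,j}^2\}$, and divide it by this probability. Set the other coordinates to zero. The result is $y_c+\zeta_c$, where $\zeta_c$ has conditional mean zero and conditional covariance at most $I$. Compute $y_{c+1}=A(y_c+\zeta_c)$, which reads at most $n|y_c|^2$ entries in expectation. Then
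\[
y_c=A^cy_0+\sum_{m=1}^cA^m\zeta_{c-m},
\]
and the terms are uncorrelated. By~\eqref{eq:budget} and~\eqref{eq:Y},
\[
\Ev|y_c|^2\le\tr(A^{2c}Y)+\sum_{m=1}^c\tr A^{2m}\lesssim N^2/n\qquad(0\le c\le b).
\]
Run this iteration $\lceil3L\rceil$ times independently, and let $s_i$ be the sum of the values $y_{b,i}^2$. The expected cost is $\lesssim N^2$, and $\Ev\sum_is_i\lesssim N^2/n\le N$.

\paragraph{Accuracy of the scores.}
Let $\sigma_i^2=(A^bYA^b)_{ii}$ and $\nu_i=\sum_{m=1}^b(A^{2m})_{ii}$. In one run, $|(A^by_0)_i|\ge\sigma_i/2$ with probability at least $0.6$, and $|(y_b-A^by_0)_i|\le2\sqrt{\nu_i}$ with probability at least $3/4$. So $\sigma_i^2\le8y_{b,i}^2+32\nu_i$ with probability at least $1/3$. With probability at least $0.99$, every $i$ has such a run. Then~\eqref{eq:Y} gives
\[
(A^p)_{ii}\le4\ell(\sigma_i^2+\nu_i)\le132\,\ell\,(s_i+\nu_i).
\]
For $x\ge0$, $1\le a\le p-1$ and $0<\eta\le1$, we have $x^a\le\eta x^p+\eta^{-p}x$. Hence $\nu_i\le p\eta(A^p)_{ii}+p\eta^{-p}A_{ii}$. Taking $\eta=1/(264\,p\ell)$ yields $(A^p)_{ii}\lesssim s_i+A_{ii}$.

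Finally, Markov's inequality bounds $\sum_is_i$ and the costs of the two stages, each except with probability $0.01$. The algorithm stops if a cost bound is exceeded.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
For integer $p\ge2$ and $0<\eps\le1/2$,
\[
Q_p(n,\eps)\le C_p(\log n)^{C_p}\,n^{2-2/p}\eps^{-4/p}.
\]
\end{theorem}
\begin{proof}
For $p=2$, draw $(i,j)$ with probability $A_{ii}A_{jj}/(\tr A)^2$, and divide $A_{ij}^2$ by this probability. The result has mean $S$ and second moment at most $(\tr A)^2S\le nS^2$. An average of $O(n\eps^{-2})$ samples suffices.

For $p\ge3$, let $K=\eps^{-2}C(\log n)^{C}$, where $C$ is large in terms of $p$. If $K>n$, read the whole matrix. Otherwise use Theorem~\ref{thm:fast} with parameters $(1/2,0.01)$ to rescale $A$ so that $K\le S\le3^pK$. Compute the scores of Proposition~\ref{prop:scores}, and put $\pi_i=\min\{1,s_i+A_{ii}\}$. Then $\sum_i\pi_i\lesssim N$, so the expected cost of $Z$ is $\lesssim N^2$.

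Since $(A^a)_{ii}\le A_{ii}+(A^p)_{ii}$ for $1\le a\le p$, and $w_i=0$ when $\pi_i=1$, we have $w_i(A^a)_{ii}\lesssim1$. Proposition~\ref{prop:var} gives $\Var Z\lesssim S\le S^2/K$. The hidden factor does not depend on $K$, so for large $C$ we get $|Z-S|\le\eps S$ with probability at least $0.99$. Return $\max\{Z,0\}^{1/p}$ with the scaling undone. Stop the first and last stages at $100$ times their expected cost bounds. The total failure probability is below $1/3$.
\end{proof}

\subsection{A matching lower bound}
\begin{theorem}[Lower bound]\label{thm:lower}
For integer $p\ge2$ and $0<\eps\le1/2$,
\[
Q_p(n,\eps)\ge c_p\min\{n^2,\ n^{2-2/p}\eps^{-4/p}\}.
\]
\end{theorem}
\begin{proof}
At least one entry must be read, so we may assume that $n$ is large. Let
\[
K=\big\lfloor\min\{2^{-p}n,\ (2^{p+6}p\,\eps)^{-2}\}\big\rfloor .
\]
Suppose first that $K\ge1$, and put $s=\lfloor(n/K)^{1/p}\rfloor$. Then $s\ge2$ and $Ks\le n/2$. Choose $K$ disjoint blocks of $s$ indices uniformly at random, and independent fair bits $x_1,\dots,x_K$. Let $A$ have unit diagonal, with $A_{ij}=x_b$ for distinct $i,j$ in block $b$, and zeros elsewhere. Then $A$ is SPSD, and
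\[
\tr A^p=n+(s^p-s)\sum_bx_b\le2n,\qquad s^p-s\ge2^{-p-1}n/K .
\]
An estimate of relative error $\eps$ confines $\tr A^p$ to an interval of length $4p\eps n$. It therefore confines $\sum_bx_b$ to an interval of length $2^{p+3}p\eps K\le\sqrt K/8$.

By averaging, it suffices to consider a deterministic algorithm that reads $q$ entries. Call a block \emph{found} if one of its off-diagonal entries is read. Condition on all blocks and bits other than the $b$th. Until block $b$ is found, the algorithm follows a fixed sequence of positions, while block $b$ is uniform among at least $n/2$ indices. It is thus found with probability at most $4qs^2/n^2$. Except with probability $8qs^2/n^2$, at least half of the blocks are not found.

Given the locations of the blocks and the entries read, the bits of these blocks are still independent and fair. A sum of $u\ge1$ fair bits takes any one value with probability at most $\min\{1/2,u^{-1/2}\}$. For $u\ge K/2$, it therefore lies in a given interval of length $\sqrt K/8$ with probability at most $1/2$. Hence $2/3\le1/2+8qs^2/n^2$, and
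\[
q\ge\frac{n^2}{48s^2}\ge\frac{n^{2-2/p}K^{2/p}}{48}.
\]

If $K=0$, then $\eps$ is bounded below in terms of $p$. Use a single block of size $s=\lceil4n^{1/p}\rceil$. Its bit changes $\|A\|_p$ by a factor of at least $4$, so a correct estimate determines the bit. The same argument gives $q\ge n^2/(48s^2)$.
\end{proof}

\section{Non-integer $p$: a Hard Distribution and its Analysis}
For $\lambda\in[0,1]^R$ and $\sigma>0$, consider the random matrix
\begin{equation}\label{eq:ensemble}
A(\lambda)=\frac1n\sum_{a=1}^R\lambda_ag_ag_a^T+\sigma\Big(2I+\frac{W}{\sqrt n}\Big).
\end{equation}
Here the $g_a\in\R^n$ are standard Gaussian vectors, $W$ is a symmetric Gaussian matrix, and all are independent. We will move $\lambda$ so that the Schatten $p$-norm changes by a large factor while the output of any cheap algorithm hardly changes.

\begin{definition}
A $T$-path is a continuously differentiable map $\lambda:[0,1]\to[0,1]^R$ along which $\sum_a\lambda_a^j$ is constant for $j=1,\dots,T$. Its length is $\int_0^1\sum_a|\lambda_a'(s)|\,ds$.
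\end{definition}

\subsection{Chebyshev construction of the spectra}
We first show that $T$ points can absorb any small change in $T$ moments.

\begin{proposition}[Adjusting moments]\label{prop:adjust}
For each $T\ge1$ there is a smooth map $x:[-\frac1{5T^4},\frac1{5T^4}]^T\to[0,1]^T$, with Euclidean Lipschitz constant at most $1$, such that
\[
\sum_{a=1}^T\mathcal T_j(x_a(\Delta))=\sum_{a=1}^T\mathcal T_j(x_a(0))+\Delta_j,\qquad j=1,\dots,T .
\]
\end{proposition}
\begin{proof}
Let $h_j(\theta)=\sum_a\cos(j\theta_a)$ and $\theta^0_a=a\pi/(T+1)$. The Jacobian $J(\theta)$ of $h$ has entries $-j\sin(j\theta_a)$. The matrix $(\sin(j\theta_a^0))$ is $\sqrt{(T+1)/2}$ times an orthogonal matrix, so $\|J(\theta^0)^{-1}\|\le1$. Also $\|J(\theta)-J(\theta^0)\|\le T^3|\theta-\theta^0|$. For $|\Delta|<1/(4T^3)$, the map
\[
\theta\mapsto\theta-J(\theta^0)^{-1}\big(h(\theta)-h(\theta^0)-\Delta\big)
\]
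therefore sends the ball $|\theta-\theta^0|\le1/(2T^3)$ into itself, and contracts by the factor $1/2$. Its fixed point is $2$-Lipschitz in $\Delta$, and is smooth by the inverse function theorem. Take $x_a=(1+\cos\theta_a)/2$.
\end{proof}

\begin{proposition}[Separating a non-integer power sum]\label{prop:path}
Let $p>1$ be a non-integer, $\beta\ge2$ and $T\ge1$. There is a $T$-path whose dimension $R$ and length are at most $(\beta T)^{C_p}$, and for which
\[
\sum_a\lambda_a(1)^p\ge\max\Big\{1,\ \frac\beta2\sum_a\lambda_a(0)^p\Big\}.
\]
\end{proposition}
\begin{proof}
Let $k=\lfloor p\rfloor$, so that $k<p<k+1$. We move a point, and use much smaller points to cancel its effect on the moments of order below $p$. Much larger points then cancel the effect on the moments of order above $p$.

\paragraph{Moments below $p$.}
For $0<\zeta\le1$ let $m_1=\lceil C\zeta^{-k}\rceil$ and
\[
\Delta_j(s)=-\big(\mathcal T_j(s/\zeta)-\mathcal T_j(0)\big)/m_1,\qquad j=1,\dots,k .
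\]
If $C$ is large in terms of $k$, these functions and their derivatives are bounded by $1/(5k^4)$ on $[0,1]$. Apply Proposition~\ref{prop:adjust} with $k$ points. Let the list $u(s)$ consist of the point $s$ and $m_1$ copies of each $\zeta x_a(\Delta(s))$. Then $\sum_i\mathcal T_j(u_i(s)/\zeta)$ is constant for $j\le k$, so $u$ is a $k$-path. Each point moves with speed at most $1$.

The small points contribute at most $km_1\zeta^p=O(\zeta^{p-k})$ to the $p$th power sum. Since $p>k$, we can make this at most $1/\beta$ by taking $\zeta=\beta^{-C_p}$.

\paragraph{Moments above $p$.}
For $0<\eta\le1$, take $m_2=\lceil\beta T\eta^{-p}\rceil$ copies of $\eta u(s)$, and put
\[
\widetilde\Delta_j(s)=-m_2\sum_i\big(\mathcal T_j(\eta u_i(s))-\mathcal T_j(\eta u_i(0))\big),\qquad j=1,\dots,T .
\]
Expand $\mathcal T_j$ at zero. The terms of degree at most $k$ cancel. Using~\eqref{eq:markov} and $\sum_iu_i^{k+1}\le\sum_iu_i^p\le2$, we find
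\[
|\widetilde\Delta_j(s)|\le4m_2(2T^2\eta)^{k+1}\le8\beta T(2T^2)^{k+1}\eta^{k+1-p}.
\]
Since $p<k+1$, we can make this at most $1/(5T^4)$ by taking $\eta=(\beta T)^{-C_p}$. Append the $T$ points $x_a(\widetilde\Delta(s))$ from Proposition~\ref{prop:adjust}. The resulting list $\lambda(s)$ is a $T$-path.

\paragraph{The endpoints.}
At $s=1$, the $p$th power sum is at least $m_2\eta^p\ge\beta T$. At $s=0$, it is at most $m_2\eta^p/\beta+T\le2m_2\eta^p/\beta$. The dimension is $R=m_2(1+km_1)+T$, and $|\widetilde\Delta_j'|\le2T^2R$ by~\eqref{eq:markov}. So the dimension and the length are both polynomial in $\beta T$.
\end{proof}

\subsection{Adaptively sampled Gaussian matrices}
The next estimate is the step that distinguishes entries from matrix-vector products. The sampled part of a Gaussian matrix can have norm of order $\sqrt n$, because whole rows may be read. A product of two such parts can have norm of order $n$. However, a product of three is much smaller than $n^{3/2}$ if few entries are read, no matter how they are chosen.

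\begin{proposition}[Sampled products]\label{prop:mask}
Let $t$ be a positive multiple of $3$, and let $W_1,\dots,W_t$ be independent symmetric Gaussian matrices. A deterministic procedure adaptively chooses at most $q$ distinct positions, where $1\le q\le n^2$, and sees all $t$ matrices at each. Let $V_l$ be $W_l$ with the unchosen positions set to zero. Then, for an absolute constant $C$,
\[
\Ev\|V_1V_2\cdots V_t\|\le\Big(C\,(q/n^2)^{1/12}\sqrt{nt\log n}\Big)^t .
\]
\end{proposition}
\begin{proof}
Put $\rho=\sqrt q/n$, $L=C_0t\log n$ and $\omega=\sqrt{nL}$, where $C_0$ is a large absolute constant. Note that $\rho n\ge1$. Reveal the $t$ coefficients at each chosen position one at a time. Each step $\tau\le tq$ then reveals a fresh standard normal variable $\xi_\tau$. Let $V_l(\tau)$ be the part of $W_l$ known after step $\tau$.

Call an index \emph{heavy} if, at the end, it belongs to at least $\rho n$ chosen positions. There are at most $h=\min\{n,\lfloor2\rho n\rfloor\}$ heavy indices. Let $P$ be the coordinate projector onto them, and let $P'=I-P$.

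\paragraph{The light block.}
Call a position \emph{early} if, when it is chosen, each of its indices belongs to fewer than $\rho n$ previously chosen positions. This property is determined by the past. Each index belongs to at most $2\rho n$ early positions, so $\sum_{e\text{ early}}E_e^2\preceq2\rho nI$. All chosen positions in the block $P'V_lP'$ are early. Applying~\eqref{eq:mmart} to the early part of $V_l$ gives
\begin{equation}\label{eq:light}
\|P'V_lP'\|\le\sqrt\rho\,\omega,
\end{equation}
except with probability $2ne^{-L/4}$.

\paragraph{A maximal inequality.}
Fix times $\tau_1,\dots,\tau_n$, and let the $j$th row of $\widetilde V$ be the $j$th row of $V_l(\tau_j)$. For unit vectors $u,v$, the quantity $u^T\widetilde Vv$ has the form in~\eqref{eq:mart}, with $\sum_\tau c_\tau^2\le\sum_{i,j}u_i^2v_j^2=1$. Take a union bound over a net and over all choices of times. It shows that every such $\widetilde V$ has norm at most $\omega$, except with probability $2\cdot81^n(tq+1)^ne^{-nL/8}$. Choosing for each row the time at which it is largest on $v$, we get
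\begin{equation}\label{eq:max}
\sum_{j=1}^n\max_\tau\,(V_l(\tau)v)_j^2\le\omega^2\qquad\text{for every unit vector }v .
\end{equation}
In particular, $\|V_l\|\le\omega$.

\paragraph{The heavy blocks.}
Fix unit vectors $u,v$. As above, $|u^TV_lv|\le\sqrt\rho\,\omega/2$ except with probability $2e^{-\rho nL/8}$.

Now follow $u^TV_l(\tau)V_{l+1}(\tau)v$ in time. Revealing $W_l$ at $e$ adds $\xi_\tau\,u^TE_eV_{l+1}(\tau-1)v$. Revealing $W_{l+1}$ at $e$ adds $\xi_\tau\,u^TV_l(\tau-1)E_ev$. For $i\ne j$ we have $(u^TE_{\{i,j\}}y)^2\le u_i^2y_j^2+u_j^2y_i^2$, and each position occurs at most once. The squared coefficients therefore sum to at most
\[
\sum_j\max_\tau\,(V_{l+1}(\tau)v)_j^2+\sum_j\max_\tau\,(V_l(\tau)u)_j^2 ,
\]
which is at most $2\omega^2$ under~\eqref{eq:max}. By~\eqref{eq:mart}, the probability that~\eqref{eq:max} holds for both matrices and $|u^TV_lV_{l+1}v|>\sqrt\rho\,\omega^2/2$ is at most $2e^{-\rho nL/16}$.

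Take a union bound over all sets of $h$ indices, and over nets of vectors supported on them. There are at most $(81n)^{2\rho n}$ cases. We obtain
\begin{equation}\label{eq:heavy}
\|PV_lP\|\le\sqrt\rho\,\omega,\qquad\|PV_lV_{l+1}P\|\le\sqrt\rho\,\omega^2 .
\end{equation}
For large $C_0$, the bounds~\eqref{eq:light}--\eqref{eq:heavy} hold for all $l$, except with probability $e^{-L/32}$.

\paragraph{Products of three factors.}
Assume these bounds. Let $O_l=PV_lP'+P'V_lP$. Then $\|O_l\|\le\omega$ and $\|V_l-O_l\|\le\sqrt\rho\,\omega$, so
\[
\|V_1V_2V_3-O_1O_2O_3\|\le3\sqrt\rho\,\omega^3 .
\]
Moreover,
\[
O_1O_2O_3=(PV_1P'V_2P)V_3P'+P'V_1(PV_2P'V_3P).
\]
By~\eqref{eq:heavy} and $P'=I-P$, each factor in parentheses has norm at most $2\sqrt\rho\,\omega^2$. Thus $\|V_1V_2V_3\|\le7\sqrt\rho\,\omega^3$, and the same holds for each later triple.

On the exceptional event, use $\|V_1\cdots V_t\|\le\prod_l\|W_l\|_F$. This product has second moment at most $n^{2t}$. By the Cauchy--Schwarz inequality,
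\[
\Ev\|V_1\cdots V_t\|\le(7\sqrt\rho\,\omega^3)^{t/3}+n^te^{-L/64}.
\]
The second term is at most $1$ and the first is at least $1$. Since $\rho^{1/6}=(q/n^2)^{1/12}$, the result follows.
\end{proof}

\subsection{Sensitivity of an algorithm along a path}
\begin{proposition}[Indistinguishability]\label{prop:indist}
Let $t$ be a positive multiple of $3$, and let $\lambda$ be a $(t-1)$-path of length $\Lambda$. Consider a randomized adaptive algorithm that reads at most $q$ entries, $1\le q\le n^2$, and then accepts or rejects. Its acceptance probabilities on $A(\lambda(0))$ and $A(\lambda(1))$ differ by at most
\[
n\Lambda\left(\frac{C\,t\sqrt{\log n}}{\sigma}\Big(\frac q{n^2}\Big)^{1/12}\right)^t,
\]
where $C$ is an absolute constant.
\end{proposition}
\begin{proof}
We may fix the random seed. Let $\chi$ be the indicator of acceptance. For symmetric $X$, put
\[
\varphi(X)=\Ev\,\chi\big(X+2\sigma I+\sigma W/\sqrt n\big).
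\]
This function is smooth, with bounded derivatives of every order. Let $\partial_e$ be the derivative in the direction $E_e$, and let $\mathcal D=\frac2n\sum_eE_e\partial_e$. This is a matrix of commuting differential operators, and $\mathcal D^r$ denotes its matrix power. Thus $\mathcal D^r\varphi(X)$ is an $n\times n$ matrix.

\paragraph{Differentiating along the path.}
Let $X=\frac1n\sum_a\lambda_ag_ag_a^T$ and $F(\lambda)=\Ev\varphi(X)$. Then
\[
2\,\partial F/\partial\lambda_a=\Ev\,g_a^T\mathcal D\varphi(X)g_a .
\]
For any smooth $\psi$, the gradient of $\psi(X)$ with respect to $g_a$ is $\lambda_a\mathcal D\psi(X)g_a$. Gaussian integration by parts therefore gives
\[
\Ev\,g_a^T\mathcal D^r\varphi(X)g_a=\Ev\tr\mathcal D^r\varphi(X)+\lambda_a\,\Ev\,g_a^T\mathcal D^{r+1}\varphi(X)g_a .
\]
Iterating,
\[
2\frac{\partial F}{\partial\lambda_a}=\sum_{r=1}^{t-1}\lambda_a^{r-1}\,\Ev\tr\mathcal D^r\varphi(X)+\lambda_a^{t-1}\,\Ev\,g_a^T\mathcal D^t\varphi(X)g_a .
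\]
The expected traces do not depend on $a$. Along the path, $\sum_a\lambda_a^{r-1}\lambda_a'=0$ for $1\le r<t$. Only the last term contributes, and so
\begin{equation}\label{eq:remainder}
|F(\lambda(1))-F(\lambda(0))|\le n\Lambda\,\sup_X\|\mathcal D^t\varphi(X)\| .
\end{equation}

\paragraph{Bounding the derivative.}
Fix $X$, and write $W=(W_1+\dots+W_t)/\sqrt t$ with independent symmetric Gaussian matrices $W_l$. Let the $l$th derivative act on the density of $W_l$. This gives
\[
\mathcal D^t\varphi(X)=\Big(\frac{2\sqrt t}{\sigma\sqrt n}\Big)^t\,\Ev\Big[\chi\big(X+2\sigma I+\sigma W/\sqrt n\big)\,W_1W_2\cdots W_t\Big].
\]
Condition on the positions read, and on all the $W_l$ at these positions. This determines the value of $\chi$, and the remaining coefficients are still independent standard normal variables. We may therefore replace $W_1\cdots W_t$ by its conditional expectation $V_1\cdots V_t$. Now apply Proposition~\ref{prop:mask}, and substitute in~\eqref{eq:remainder}.
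\end{proof}

\subsection{Number of entries for non-integer $p$}
Below, an algorithm is extended to inputs outside its promised class by rejecting if it would exceed its cost or return no answer.

\begin{theorem}[Non-integer $p$]\label{thm:nonint}
Let $p>1$ be a non-integer and $\alpha\ge1$. Suppose that, for every $n\times n$ SPSD matrix $A$, a randomized adaptive algorithm reads at most $q$ entries and returns $X\in[\|A\|_p,\alpha\|A\|_p]$ with probability at least $2/3$. Then
\[
q\ge\frac{c_p\,n^2}{(\alpha\log n)^{C_p}} .
\]
In particular, $Q_p(n,\eps)\ge c_pn^2/(\log n)^{C_p}$ for all $0<\eps\le1/2$.
\end{theorem}
\begin{proof}
Let $t=3\lceil\log n\rceil$. Apply Proposition~\ref{prop:path} with $T=t-1$ and $\beta=2(16\alpha)^p$. The dimension and length of the path are at most some $R_0$ with $1\le R_0\le C_p(\alpha\log n)^{C_p}$. Since $q\ge1$, the theorem is trivial unless $n$ is large, $n\ge100R_0$ and $q\le n^2$.

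Repeat the path $\lfloor n/(100R_0)\rfloor$ times. The new path $\lambda$ has dimension and length at most $n/100$. With $\nu=(\sum_a\lambda_a(1)^p)^{1/p}$,
\[
\Big(\sum_a\lambda_a(0)^p\Big)^{1/p}\le\frac{\nu}{16\alpha},\qquad n^{1/p}\le200R_0\,\nu .
\]
Take $\sigma=1/(6400\,\alpha R_0)$ in~\eqref{eq:ensemble}.

By Section~\ref{sec:prob}, two events hold with probability tending to one. First, the ordered eigenvalues of $\frac1n\sum_a\lambda_ag_ag_a^T$ are within a factor $2$ of the ordered $\lambda_a$, padded with zeros. Second, the last term of~\eqref{eq:ensemble} has spectrum in $[0,4\sigma]$, so its Schatten $p$-norm is at most $\nu/(8\alpha)$. On these events the matrices are SPSD, and
\[
\|A(\lambda(0))\|_p\le\frac\nu{4\alpha},\qquad\|A(\lambda(1))\|_p\ge\frac\nu2 .
\]
For large $n$, the probabilities of $X\ge\nu/2$ in the two cases thus differ by at least $1/4$. The base of the $t$th power in Proposition~\ref{prop:indist} must then exceed $1/e$, since otherwise the difference would be at most $n^2e^{-t}\le1/n$. This gives
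\[
q\ge n^2\Big(\frac{\sigma}{e\,C\,t\sqrt{\log n}}\Big)^{12},
\]
as required. For the last claim, double an estimate of relative error $1/2$ and take $\alpha=3$.
\end{proof}

\subsection{Other spectral sums}
The special role of integer powers persists for well-conditioned matrices.

\begin{theorem}[Dichotomy]\label{thm:sums}
For a continuous function $f:[1,2]\to\R$, the following are equivalent.
\begin{enumerate}
\item The function $f$ is a polynomial.
\item There is $\gamma>0$ with this property. For every fixed $\eps>0$, some algorithm reads $O(n^{2-\gamma})$ entries and estimates $\tr f(A)$ within $\eps n$, with probability at least $2/3$, for every symmetric $A$ with spectrum in $[1,2]$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $f$ has degree at most $d$, where $d\ge2$, read the diagonal and apply Theorem~\ref{thm:fast} to each of the powers $2,\dots,d$. Stop at a large multiple of the expected cost. This gives the second statement with $\gamma=2/d$.

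Conversely, assume the second statement, and fix a multiple $t$ of $3$ with $\gamma t>24$. We claim that $\sum_af(1+\lambda_a)$ is constant along every $(t-1)$-path in $(0,1)^t$.

Suppose instead that its values at the ends of some such path differ by $b>0$. Repeat the path $\lfloor cn\rfloor$ times, and consider $I+A(\lambda)$ for small constants $c$ and $\sigma$. By Section~\ref{sec:prob}, the following holds with probability tending to one. Its $t\lfloor cn\rfloor$ largest eigenvalues are within $O(\sqrt{tc})+4\sigma$ of the ordered numbers $1+\lambda_a$, and the others lie in $[1,1+4\sigma]$. Choose first $c$ and then $\sigma$ sufficiently small. The spectrum then lies in $[1,2]$. By uniform continuity, the traces of $f$ at the two ends lie in fixed intervals at distance at least $bcn/2$.

The algorithm for $\eps=bc/5$ therefore distinguishes the two ends with advantage $1/3-o(1)$. But the path has length $O(n)$, so Proposition~\ref{prop:indist} bounds the advantage by $O(n^{2-\gamma t/12}(\log n)^{t/2})=o(1)$. This proves the claim.

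A translate of a $(t-1)$-path is again such a path, as long as it stays in $(0,1)^t$. Hence the claim also holds for any mollification $\widetilde f$ of $f(1+\cdot)$, on a slightly smaller interval. Take distinct $x_1,\dots,x_t$ in that interval, and let $\Pi(x)=\prod_a(x-x_a)$. For small $s$, the roots of $\Pi(x)-s$ are real and move smoothly. By Newton's identities, their first $t-1$ power sums are constant. Differentiating at $s=0$ gives
\[
\sum_{a=1}^t\frac{\widetilde f'(x_a)}{\Pi'(x_a)}=0 .
\]
So every divided difference of $\widetilde f'$ on $t$ points vanishes, and $\widetilde f$ is a polynomial of degree less than $t$. Letting the width of the mollifier tend to zero shows the same for $f$.
\end{proof}

\section{Conclusion}
When entries are available, the distinction between integer and non-integer $p$ is a property of the problem and not of a particular estimator. For integer $p\ge2$, the Schatten $p$-norm of any SPSD matrix can be estimated to fixed accuracy from $O(n^{2-2/p})$ entries. This is optimal, and we determined the dependence on the accuracy up to logarithms. For non-integer $p$, no algorithm saves more than a polylogarithmic factor over reading the whole matrix in the worst case.

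Our results are theoretical, and we have not optimized the constants or the powers of $\log n$. Theorem~\ref{thm:upper} counts entries only, and we do not know whether its bound can also be achieved in arithmetic operations. We also leave open whether $o(n^2)$ entries suffice for non-integer $p$ at fixed accuracy.

\end{document}
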